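# A SHORT PROOF OF THE FISHER INFORMATION BOUND FOR DERIVATIVE-FREE POSTERIOR SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeroth-order annealed plug-and-play Monte Carlo (ZO-APMC) samples from a posterior using a score-based prior and evaluations of a black-box forward model. Its main guarantee bounds the time-averaged relative Fisher information without log-concavity. The existing proof controls the step length through a gradient-moment lemma and a self-bounding inequality, and concludes with a Lyapunov function. We give a proof that needs none of these. The derivative of the Kullback–Leibler divergence contains a kinetic term that the existing analysis discards. We keep this term, and one application of Tweedie's formula shows that it controls the step length, for any drift and any target. The theorem then follows from a single cancellation. The proof is self-contained, and it gives the full theorem for a larger range of step sizes with no constant increased.

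## 1 INTRODUCTION

Score-based generative models (SGMs) can serve as priors for many inverse problems without retraining, and Langevin samplers built on them admit stationarity guarantees (Sun et al., 2024). When the forward model can be evaluated but not differentiated, the likelihood gradient has to be estimated from function values. The paper *Provable Derivative-Free Inference with Score-Based Generative Priors* (Anonymous), called the *source paper* below, introduces ZO-APMC for this setting. Its main result, Theorem 1, bounds the averaged relative Fisher information (FI) and derives a complexity of $O(d^7L_m^6/\varepsilon^4)$ evaluations.

The difficulty in that theorem is a feedback loop. The error of the gradient estimator depends on the lengths of past steps, and the length of a step depends on the error of the estimator. The source paper follows Balasubramanian et al. (2022) in bounding each quantity by the other and solving the resulting inequalities.

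Our aim is to remove the loop. We bound the step length by a quantity that is already present in the entropy balance, and this bound involves neither the estimator nor the target. The contributions are as follows.

- We show that the mean squared length of any Langevin step is controlled by a kinetic term (Lemma 2). The proof consists of expanding one square.
- We combine this with an exact energy identity (Lemma 1) to prove both parts of the source theorem. No lemma is imported from the source paper or from the sampling literature.
- We enlarge the admissible step size from $1/(L_m\sqrt{85\phi})$ to $1/(4L_m\sqrt{\phi})$, with $L_m$ and $\phi$ as in Section 3, and remove the estimator error from the initial constant.

## 2 BACKGROUND

**Problem setting.** Fix an observation $y$, a likelihood $\ell(y|x)$ and a prior density $q$ on $\mathbb R^d$. Put $f=-\log\ell(y|\cdot)$ and $V=f-\log q$, so that the posterior is $\pi\propto e^{-V}$. One value of $f$ costs one forward-model evaluation. We identify laws with their densities and write

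$$\mathrm{KL}(\nu\|\pi)=\int\nu\log\frac\nu\pi,\qquad \mathrm{FI}(\nu\|\pi)=\int\nu\,\Big\|\nabla\log\frac\nu\pi\Big\|^2 .$$

**Score-based generative models.** The prior is available through a network $\mathcal S_\theta(x,\sigma)$ that approximates $\nabla\log q_\sigma(x)$, where $q_\sigma=q*\mathcal N(0,\sigma^2I)$. Weighted annealing (Sun et al., 2024) uses $\alpha_k\mathcal S_\theta(\cdot,\sigma_k)$ at step $k$, with $\alpha_k\ge1$ and $\sigma_k>0$.

**Zeroth-order sampling.** For $\mu>0$ and $u\sim\mathcal N(0,I)$, the estimator of Nesterov & Spokoiny (2017) and its mean are

$$\widetilde\nabla f_\mu(x,u)=\frac{f(x+\mu u)-f(x)}{\mu}\,u,\qquad m(x)=\mathbb E_u\widetilde\nabla f_\mu(x,u).$$

ZO-APMC reduces the variance of this estimator with the PAGE recursion of Li et al. (2021).

**Fisher information guarantees.** Using the interpolation method of Vempala & Wibisono (2019), Balasubramanian et al. (2022) proved FI bounds for Langevin Monte Carlo, including a PAGE variant (their Theorem 11). Theirs is the closest earlier argument. Sahin et al. (2026a) build on it to analyze ZO-APMC under other parameter choices, and Sahin et al. (2026b) treat further variance-reduced estimators. Its two key lemmas also underlie the recent analysis of Sahin et al. (2026c). Appendix A.1 compares that argument with ours.

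## 3 METHOD

We first recall the algorithm and bound its estimation error. We then explain the idea of the proof and state the theorem.

### 3.1 THE ZO-APMC ALGORITHM

Fix a step size $\gamma>0$, batch sizes $1\le b'\le b$ and a probability $p\in(0,1]$. Let $B$ be a standard Brownian motion. The initial point, $B$, the coin flips and the Gaussian directions are independent, and fresh directions are drawn at every step.

---

**Algorithm 1** ZO-APMC, with its continuous interpolation

1. Draw $x_0\sim\nu_0$ and set $g_0=\frac1b\sum_{i=1}^b\widetilde\nabla f_\mu(x_0,u_i)$.
2. For $k=0,\dots,N-1$, set $G_k=g_k-\alpha_k\mathcal S_\theta(x_k,\sigma_k)$ and

$$X_{k\gamma+s}=x_k-sG_k+\sqrt2\,(B_{k\gamma+s}-B_{k\gamma})\quad(0\le s\le\gamma),\qquad x_{k+1}=X_{(k+1)\gamma},$$

$$g_{k+1}=\begin{cases}\frac1b\sum_{i=1}^{b}\widetilde\nabla f_\mu(x_{k+1},u_i)&\text{with probability }p,\\[2pt] g_k+\frac1{b'}\sum_{i=1}^{b'}\big(\widetilde\nabla f_\mu(x_{k+1},u_i)-\widetilde\nabla f_\mu(x_k,u_i)\big)&\text{otherwise.}\end{cases}$$

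---

Let $\nu_t$ be the law of $X_t$, and define

$$e_k^2=\mathbb E\|g_k-m(x_k)\|^2,\qquad \Delta_k=\mathbb E\|x_{k+1}-x_k\|^2,\qquad \phi=1+\frac{4(1-p)d}{p\mu^2b'} .$$

**Assumption 1** *The function $f$ is $L_{f_1}$-Lipschitz.*

**Proposition 1** *Under Assumption 1,*

$$\sum_{k=0}^{N-1}e_k^2\le N\,\frac{d(d+2)L_{f_1}^2}{b}+(\phi-1)L_{f_1}^2\sum_{k=0}^{N-1}\Delta_k .$$

This is the usual PAGE estimate in summed form, and we prove it in Appendix A.2.2. It leaves the step lengths $\Delta_k$ as the only quantities to control.

### 3.2 OPTIMIZATION VIEW OF A LANGEVIN STEP

For a function $F$ with $L$-Lipschitz gradient and a step $x^+=x-\gamma g$, Li et al. (2021, Lemma 2) show that

$$F(x^+)\le F(x)-\frac\gamma2\|\nabla F(x)\|^2-\Big(\frac1{2\gamma}-\frac L2\Big)\|x^+-x\|^2+\frac\gamma2\|g-\nabla F(x)\|^2 .$$

Their analysis of PAGE is short because the negative step-length term cancels the accumulated estimation error. We carry this idea over to sampling.

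During step $k$, let $a=\nabla V(X_t)+\nabla\log\nu_t(X_t)$ and $v=G_k+\nabla\log\nu_t(X_t)$. Here $a$ is the Wasserstein gradient of the KL divergence, and $-\mathbb E[v\,|\,X_t]$ is the velocity that transports $\nu_t$. Formally,

$$2\frac{d}{dt}\mathrm{KL}(\nu_t\|\pi)=-2\,\mathbb E\langle a,v\rangle=-\mathrm{FI}(\nu_t\|\pi)-\mathbb E\|v\|^2+\mathbb E\|G_k-\nabla V(X_t)\|^2 .$$

Lemma 1 makes this rigorous. Because of the Brownian noise, the *kinetic term* $\mathbb E\|v\|^2$ is not a multiple of the squared step length. Lemma 2 shows that it still controls that length, up to a diffusive term of order $\gamma d$.

### 3.3 GENERAL CONVERGENCE RESULT

The remaining assumptions are also those of the source paper.

**Assumption 2** *The function $\log q$ is differentiable, with $L_p$-Lipschitz gradient.*

**Assumption 3** *For all $k$ and $x$, $\|\nabla\log q_{\sigma_k}(x)-\nabla\log q(x)\|\le C\sigma_k$.*

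**Assumption 4** *The function $f$ is differentiable, with $L_{f_2}$-Lipschitz gradient.*

**Assumption 5** *For all $k$ and $x$, $\|\mathcal S_\theta(x,\sigma_k)-\nabla\log q_{\sigma_k}(x)\|\le\varepsilon_{\sigma_k}<\infty$ and $\|\mathcal S_\theta(x,\sigma_k)\|\le C/\sigma_k$.*

Thus $\nabla V$ is Lipschitz with constant $L_\pi=L_p+L_{f_2}$. Put $L_m=\max\{L_\pi,L_{f_1}\}$ and

$$R_N=\frac1N\sum_{k=0}^{N-1}\Big(C^2\sigma_k^2+\varepsilon_{\sigma_k}^2+\frac{C^2(\alpha_k-1)^2}{\sigma_k^2}\Big).$$

**Theorem 1** *Let Assumptions 1–5 hold, and let $C_0\in(0,\infty)$ satisfy $C_0\ge2\,\mathrm{KL}(\nu_0\|\pi)$.*

*(a) For every $N\ge1$ and $0<\gamma\le1/(4L_m\sqrt\phi)$,*

$$\frac1{N\gamma}\int_0^{N\gamma}\mathrm{FI}(\nu_t\|\pi)\,dt\le\frac{C_0}{N\gamma}+8\gamma L_m^2d\phi+\frac{3d(d+2)L_{f_1}^2}{b}+12\mu^2L_{f_2}^2d+12R_N. \tag{1}$$

*(b) Suppose that $\alpha_k=1$ from some fixed index on, and that $\sigma_k$ and $\varepsilon_{\sigma_k}$ are $O(k^{-\beta})$ with $\beta\ge1/2$. Choose*

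$$\gamma=\frac{\sqrt{C_0}}{2L_m\sqrt{Nd\phi}},\qquad b=\Big\lceil\frac{51d(d+2)L_{f_1}^2}{\varepsilon}\Big\rceil,\qquad p=\frac1b,\qquad \mu^2=\frac{4\varepsilon}{51L_{f_2}^2(d+3)^3}.$$

*Then, for a suitable $N$, the left side of (1) is at most $\varepsilon$, and the expected number of forward-model evaluations is $O(d^7L_m^6/\varepsilon^4)$ as $\varepsilon\to0$. Each iteration uses at most $2b'+4$ evaluations in expectation.*

As in the source paper, $O(\cdot)$ treats $C_0$, $C$ and the schedules as fixed. The proof is in Appendix A.2.3.

**Remark 1.** Part (b) uses the parameters of the source theorem. Part (a) implies its bound term by term:

| | Source paper | Theorem 1 |
|---|---|---|
| Largest step size | $1/(L_m\sqrt{85\phi})$ | $1/(L_m\sqrt{16\phi})$ |
| $C_0$ | $2\mathrm{KL}(\nu_0\Vert\pi)+10\gamma e_0^2/p$ | any value $\ge2\mathrm{KL}(\nu_0\Vert\pi)$ |
| Coefficient of $\gamma L_m^2d\phi$ | $8$ | $8$ |
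| Coefficient of $d(d+2)L_{f_1}^2/b$ | $17/2$ | $3$ |
| Coefficient of $\mu^2L_{f_2}^2$ | $17(d+3)^3/8$ | $12d$ |
| Coefficient of $R_N$ | $51/2$ | $12$ |

## 4 CONCLUSION

Once the kinetic term is kept, the FI bound for ZO-APMC follows in the same way as the convergence of PAGE in optimization. Lemmas 1 and 2 allow an arbitrary random drift, so the argument applies to any estimator whose total error is bounded in terms of the total squared step length. We have treated the main theorem of the source paper only, and have not revisited its other results or its experiments.

## REFERENCES

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

Anonymous. Provable derivative-free inference with score-based generative priors. Manuscript.

K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, and M. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *COLT*, 2022. Numbering follows arXiv:2202.05214.

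B. Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106, 2011.

Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: a simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021. arXiv:2008.10898.

Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17, 2017.

M. B. Sahin, B. Sharif, and A. Hashemi. Zeroth-order non-log-concave sampling with variance reduction and applications to inverse problems. *ICML*, 2026a. arXiv:2605.30573.

M. B. Sahin, A. E. Tanriverdi, B. Sharif, and A. Hashemi. Variance reduction for non-log-concave sampling with applications to inverse problems. *UAI*, 2026b. arXiv:2606.16257.

M. B. Sahin, E. C. Kaya, A. Fazla, B. Sharif, and A. Hashemi. Robust Langevin sampling under state-dependent heavy-tailed noise with applications to LLM fine-tuning. arXiv:2610.12865, 2026c.

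Y. Sun, Z. Wu, Y. Chen, B. T. Feng, and K. L. Bouman. Provable probabilistic imaging using score-based generative priors. *IEEE Transactions on Computational Imaging*, 2024.

S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.

# A APPENDIX

## A.1 COMPARISON TO RELATED WORK

**The existing proof.** The source paper proves its bound in displays (39)–(74), following the scheme of Balasubramanian et al. (2022). The steps are:

1. Import $\frac d{dt}\mathrm{KL}\le-\frac34\mathrm{FI}+\mathbb E\|G_k-\nabla V(X_t)\|^2$ (Lemma 12 of Balasubramanian et al.).
2. Split the drift error and insert the PAGE recursion.
3. Split the drift a second time, now inside $\Delta_k$, and insert the PAGE recursion again.
4. Solve the resulting inequality, which has $\Delta_k$ on both sides.
5. Import $\mathbb E_\nu\|\nabla V\|^2\le\mathrm{FI}(\nu\|\pi)+2dL_\pi$ (their Lemma 13) and absorb the new FI term.
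6. Collect the leftover differences $e_{k+1}^2-e_k^2$ in a Lyapunov function.

We know of no proof of the theorem outside this scheme. Our detailed comparison is with the source paper, and we have not compared line by line with the appendices of Sahin et al. (2026a;b).

**What is removed.** We prove an identity in place of step 1 and keep step 2. Steps 3–6 are replaced by Lemma 2, which does not mention the target, its smoothness or the estimator. Each source of error therefore enters the proof once. Most of the proof of Lemma 1 only justifies differentiating the KL divergence, which step 1 also requires.

**The constant 8.** In the source paper, substituting (69) into (60) gives $16\gamma dL_m^2\phi$, whereas (70) records $4\gamma dL_m^2\phi$. As printed, that argument yields 32 in place of 8. Our proof gives the stated constant 8.

**What is borrowed.** Lemma 1 is a form of the energy–dissipation balance for gradient flows, which goes back to De Giorgi (see Ambrosio et al., 2008). Keeping the negative square, and the recursion behind Proposition 1, come from Li et al. (2021). The two variance bounds in Proposition 1 and the splitting of the drift error are as in the source paper. To our knowledge, Lemma 2 and its use in place of steps 3–6 are new.

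## A.2 PROOFS

**Notation.** The two lemmas concern a single step. Let $(X,G)$ be any pair of random vectors with $\mathbb E\|G\|^2<\infty$, and let $W_s=\sqrt2B_s$ be independent of this pair. For $0\le s\le\gamma$, let $\nu_s$ be the law of

$$Y_s=X-sG+W_s .$$

Let $\varphi_s$ be the density of $W_s$. For $s>0$, the density $\nu_s(z)=\mathbb E\,\varphi_s(z-X+sG)$ is positive. Each derivative of $\varphi_s$ is bounded and integrable, locally uniformly in $s>0$, which justifies the differentiations under the expectation below. Define

$$\rho_s=\nabla\log\nu_s(Y_s),\qquad v_s=G+\rho_s,\qquad \mathcal K=\int_0^\gamma\mathbb E\|v_s\|^2\,ds .$$

Since $\nabla\varphi_s(z)=-z\varphi_s(z)/(2s)$, differentiating $\nu_s$ gives Tweedie's formula (see Efron, 2011):

$$\mathbb E[W_s\,|\,Y_s]=-2s\rho_s . \tag{2}$$

In particular, $\mathbb E\|\rho_s\|^2\le d/(2s)<\infty$.

### A.2.1 LEMMAS

**Lemma 1 (energy identity)** *Let $\pi\propto e^{-V}$ with $V\in C^1$. If $\mathrm{KL}(\nu_0\|\pi)$ and $\sup_{s\le\gamma}\mathbb E\|G-\nabla V(Y_s)\|^2$ are finite, then*

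$$2\,\mathrm{KL}(\nu_\gamma\|\pi)+\int_0^\gamma\mathrm{FI}(\nu_s\|\pi)\,ds+\mathcal K=2\,\mathrm{KL}(\nu_0\|\pi)+\int_0^\gamma\mathbb E\|G-\nabla V(Y_s)\|^2\,ds .$$

*Proof.* The heat equation for $\varphi_s$ gives $\partial_s\nu_s=\nabla\cdot j_s$, where

$$j_s(z)=\nabla\nu_s(z)+\mathbb E[G\,\varphi_s(z-X+sG)]=\nu_s(z)\,\mathbb E[v_s\,|\,Y_s=z].$$

Both $j_s$ and $\nabla\cdot j_s$ are bounded in $L^1$, locally uniformly in $s>0$. Put $w_s=\log(\nu_s/\pi)$ and $a_s=\nabla w_s(Y_s)=\nabla V(Y_s)+\rho_s$. Then $\mathbb E\|a_s\|^2=\mathrm{FI}(\nu_s\|\pi)<\infty$ and $v_s-a_s=G-\nabla V(Y_s)$.

We truncate the logarithm so that no tail conditions are needed. Let $T_n$ be the projection of $\mathbb R$ onto $[-n,n]$, and set

$$\Phi_n(\xi)=\int_1^\xi T_n(\log\zeta)\,d\zeta,\qquad H_n(s)=\int\Phi_n(\nu_s/\pi)\,d\pi,\qquad \chi_{n,s}=\mathbf 1\{|w_s(Y_s)|<n\}.$$

For $0<r<\gamma$, Fubini's theorem and integration by parts give

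$$H_n(\gamma)-H_n(r)=\int_r^\gamma\!\!\int T_n(w_s)\,\nabla\cdot j_s\,dz\,ds=-\int_r^\gamma\mathbb E\big[\chi_{n,s}\langle a_s,v_s\rangle\big]\,ds .$$

There is no boundary term, because the locally Lipschitz field $T_n(w_s)j_s$ and its divergence are integrable. For the divergence, note that $\int\|\nabla w_s\|\|j_s\|\le\mathbb E[\|a_s\|\|v_s\|]<\infty$. Substituting $2\langle a,v\rangle=\|a\|^2+\|v\|^2-\|v-a\|^2$ yields

$$2H_n(\gamma)+\int_r^\gamma\mathbb E\big[\chi_{n,s}(\|a_s\|^2+\|v_s\|^2)\big]ds=2H_n(r)+\int_r^\gamma\mathbb E\big[\chi_{n,s}\|v_s-a_s\|^2\big]ds .$$

Let $r\downarrow0$. Then $H_n(r)\to H_n(0)$, since $\Phi_n$ is $n$-Lipschitz and

$$\|\nu_r-\nu_0\|_{L^1}\le r\,\mathbb E\|G\|\,\|\nabla\varphi_r\|_{L^1}+\|\nu_0*\varphi_r-\nu_0\|_{L^1}=O(\sqrt r)+o(1).$$

Now let $n\uparrow\infty$. We have $0\le\Phi_n(\xi)\uparrow\xi\log\xi-\xi+1$ and $\chi_{n,s}\uparrow1$, so monotone convergence in each term gives the identity. $\square$

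The next lemma is the step that shortens the proof.

**Lemma 2 (step length)** *For every $\gamma>0$,*

$$3\gamma\,\mathbb E\|Y_\gamma-X\|^2\le16\gamma^2\mathcal K+8\gamma^2d .$$

*Proof.* Fix $s\in[\gamma/4,\gamma]$ and write $Y_\gamma-X=-\gamma v_s+(W_\gamma+\gamma\rho_s)$. The increment $W_\gamma-W_s$ is centered and independent of $Y_s$, so (2) gives $\mathbb E\langle W_\gamma,\rho_s\rangle=-2s\,\mathbb E\|\rho_s\|^2$. Hence

$$\mathbb E\|W_\gamma+\gamma\rho_s\|^2=2\gamma d-\gamma(4s-\gamma)\,\mathbb E\|\rho_s\|^2\le2\gamma d .$$

The inequality $\|z+z'\|^2\le4\|z\|^2+\frac43\|z'\|^2$ now gives

$$\mathbb E\|Y_\gamma-X\|^2\le4\gamma^2\,\mathbb E\|v_s\|^2+\tfrac83\gamma d .$$

Integrate over $s\in[\gamma/4,\gamma]$ and multiply by 4. $\square$

### A.2.2 PROOF OF PROPOSITION 1

Assumption 1 gives

$$\|\widetilde\nabla f_\mu(x,u)\|\le L_{f_1}\|u\|^2,\qquad\|\widetilde\nabla f_\mu(x,u)-\widetilde\nabla f_\mu(x',u)\|\le\frac{2L_{f_1}}{\mu}\|x-x'\|\,\|u\| .$$

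Recall that $\mathbb E\|u\|^2=d$ and $\mathbb E\|u\|^4=d(d+2)$. Put $\eta=d(d+2)L_{f_1}^2/b$ and $\lambda=4dL_{f_1}^2/(\mu^2b')$.

Condition on $(x_k,g_k,x_{k+1})$. In the first branch of the update, the new error has mean square at most $\eta$, and for the same reason $e_0^2\le\eta$. In the second branch, the new error is the old error plus a centered term of mean square at most $\lambda\|x_{k+1}-x_k\|^2$. Therefore

$$e_{k+1}^2\le p\eta+(1-p)(e_k^2+\lambda\Delta_k).$$

By induction, $e_k^2\le\eta+\lambda\sum_{i<k}(1-p)^{k-i}\Delta_i$. Sum over $k<N$ and use $\lambda(1-p)/p=(\phi-1)L_{f_1}^2$. $\square$

### A.2.3 PROOF OF THEOREM 1

**Part (a).** Gaussian integration by parts gives $m(x)=\mathbb E\nabla f(x+\mu u)$, so $\|m(x)-\nabla f(x)\|\le\mu L_{f_2}\sqrt d$. Together with Assumptions 3 and 5, this shows that for all $x$,

$$\|m(x)-\alpha_k\mathcal S_\theta(x,\sigma_k)-\nabla V(x)\|\le\delta_k:=\mu L_{f_2}\sqrt d+C\sigma_k+\varepsilon_{\sigma_k}+\frac{C(\alpha_k-1)}{\sigma_k}.$$

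The drift $G_k$ is square integrable, because $\|\widetilde\nabla f_\mu(x,u)\|\le L_{f_1}\|u\|^2$ and $\mathcal S_\theta(\cdot,\sigma_k)$ is bounded. For $t=k\gamma+s$ with $0\le s\le\gamma$, we have $\mathbb E\|X_t-x_k\|^2=s^2\,\mathbb E\|G_k\|^2+2sd\le\Delta_k<\infty$. Splitting the drift error into estimation error, bias and $\nabla V(x_k)-\nabla V(X_t)$ gives

$$\mathbb E\|G_k-\nabla V(X_t)\|^2\le3\big(e_k^2+\delta_k^2+L_\pi^2\Delta_k\big)<\infty .$$

Apply Lemma 1 successively with $(X,G)=(x_k,G_k)$, and call the kinetic terms $\mathcal K_k$. Each application shows that $\mathcal K_k$ and the next KL divergence are finite. Sum over $k<N$ and drop $\mathrm{KL}(\nu_{N\gamma}\|\pi)\ge0$. Proposition 1 and the inequality $L_\pi^2+(\phi-1)L_{f_1}^2\le L_m^2\phi$ then give

$$\int_0^{N\gamma}\mathrm{FI}(\nu_t\|\pi)\,dt+\sum_k\mathcal K_k\le C_0+3\gamma\sum_k(\eta+\delta_k^2)+L_m^2\phi\sum_k3\gamma\Delta_k . \tag{3}$$

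By Lemma 2 and $16\gamma^2L_m^2\phi\le1$,

$$L_m^2\phi\cdot3\gamma\Delta_k\le\mathcal K_k+8\gamma^2L_m^2d\phi .$$

The kinetic terms in (3) therefore cancel. By Cauchy–Schwarz, $\frac1N\sum_k\delta_k^2\le4(\mu^2L_{f_2}^2d+R_N)$. Dividing by $N\gamma$ gives (1).

**Part (b).** With the stated parameters, the step-size condition reads $N\ge4C_0/d$. The first two terms of (1) sum to $6L_m\sqrt{C_0d\phi/N}$, and the next two are each at most $\varepsilon/17$. The schedules give $R_N=O((1+\log N)/N)$, so $12R_N\le A/\sqrt N$ for a constant $A$. Hence the right side of (1) is at most $\varepsilon/2+2\varepsilon/17<\varepsilon$ for

$$N=\Big\lceil\max\Big\{4C_0,\ \frac{4\big(6L_m\sqrt{C_0d\phi}+A\big)^2}{\varepsilon^2}\Big\}\Big\rceil .$$

Initialization costs $b+1$ evaluations. Each iteration costs at most $p(b+1)+2(b'+1)\le2b'+4$ evaluations in expectation. For $\varepsilon\le\min\{1,L_m^4\}$, we have

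$$N=O\Big(\frac{1+L_m^2d\phi}{\varepsilon^2}\Big),\qquad b'\le b=O\Big(\frac{d^2L_m^2}{\varepsilon}\Big),\qquad b'\phi\le b\Big(1+\frac{4d}{\mu^2}\Big)=O\Big(\frac{d^6L_m^4}{\varepsilon^2}\Big).$$

The expected total is therefore

$$O(b+Nb')=O\Big(\frac{d^2L_m^2}{\varepsilon^3}+\frac{d^7L_m^6}{\varepsilon^4}\Big)=O\Big(\frac{d^7L_m^6}{\varepsilon^4}\Big).\qquad\square$$
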